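# Rank–Memory Tradeoffs for Single-Pass SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-pass SVD reads the columns of an $m\times n$ matrix once and returns both factors of an approximation whose Frobenius error is within $1+\epsilon$ of the best rank-$k$ error. The algorithm of Ye, Wang, Zhang and Zhang returns rank $O(k/\epsilon)$ and stores $O((m+n)k/\epsilon)$ numbers. We determine how far these two costs can be reduced for long streams. Every randomized algorithm with $n\ell$ bits of memory needs output rank $(\frac14-o(1))\,k\ln\frac{k}{\epsilon\ell}$. We give an algorithm that attains $\frac12+\delta$ in place of $\frac14$ while storing $O_\delta(n\ell)$ numbers, down to the size of its output. In particular, the factor $1/\epsilon$ can be replaced by $\log(1/\epsilon)$ in both costs, and by nothing smaller. For deterministic algorithms, the product of rank and memory is $\Omega(nk^2/\epsilon)$, which is tight up to the word length. Their best possible factor is therefore $\epsilon^{-1/2}$.

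## 1 Introduction

Large data matrices are often produced one column at a time and cannot be revisited. In this paper we study the single-pass SVD problem. The columns of $A\in\mathbb R^{m\times n}$ arrive in order, and at the end one must return a matrix $\hat A$ such that

$$\|A-\hat A\|_F\le(1+\epsilon)\|A-A_k\|_F,\qquad \operatorname{rank}(\hat A)\le r. \tag{1.1}$$

Here $A_k$ is the best rank-$k$ approximation of $A$, and $r$ may exceed $k$.

Ye et al. (2019, Theorem 4) solve (1.1) by sketched generalized matrix regression, with $r=O(k/\epsilon)$ and $O((m+n)k/\epsilon)+\mathrm{poly}(k/\epsilon)$ words. This appears optimal, because Clarkson and Woodruff (2009) proved that $\Omega(nk/\epsilon)$ bits are necessary when $r=k$. However, that bound does not cover an output of rank $k/\epsilon$. An algorithm with spare rank can miss the leading singular vectors and recover the lost energy from other directions.

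We determine how much memory this spare rank can save. Our contributions are the following.

1. We prove that randomized algorithms with $n\ell$ bits need $r\ge(\frac14-o(1))k\ln\frac{k}{\epsilon\ell}$ (Theorem 1). No assumption is made on the form of the algorithm.
2. We match this rank within a factor arbitrarily close to two along the whole tradeoff (Theorem 2). At one end, the algorithm has rank $O(k\log\frac1\epsilon)$ and uses $O((m+n)k\log\frac1\epsilon)+\mathrm{poly}(k/\epsilon)$ words.
3. We show that this exponential saving requires randomness. Deterministic algorithms need $\Omega(nk^2/(\epsilon r))$ bits, and $O(nk^2/(\epsilon r)+mk/\epsilon)$ words suffice (Theorem 3).

**More Related Literature.** Single-pass factorizations from linear sketches were developed by Clarkson and Woodruff (2009), Boutsidis et al. (2016) and Tropp et al. (2017, 2019). Their worst-case guarantees all use at least order $k/\epsilon$ numbers per column. To our knowledge, the dependence of the memory on a growing ratio $r/k$ in (1.1) was not known.

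A different problem asks only for a left subspace. For dimension $k$, Frequent Directions solves it in $O(mk/\epsilon)$ words (Ghashami et al., 2016), which is optimal up to the word length (Woodruff, 2014). Price and Xun (2024) analyze the iteration of Oja (1982) on adversarial streams with a large spectral ratio. Two recent preprints show that this iteration can have linear regret (arXiv:2612.14446) and that nearly optimal regret is possible in linear memory (arXiv:2612.21107). These results do not concern the right factor, which is the part that grows with the stream. Our algorithm uses a preconditioned Oja iteration to build that factor, with no gap assumption.

## 2 Preliminary

### 2.1 Notation

We write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, taken to be zero beyond the dimension, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. A *frame* is a matrix with orthonormal columns. Throughout, $0<\epsilon<1$ and $k\le\min(m,n)$. For a memory parameter $\ell\in[k,k/\epsilon]$, put

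$$\Lambda=\ln\frac{k}{\epsilon\ell}.$$

### 2.2 Streaming model

In the lower bounds, an algorithm with $S$ bits has at most $2^S$ states between consecutive columns. Computation, random bits and the column index are free. The algorithm need only be correct on integer matrices with entries bounded by $(mn)^3$.

In the upper bounds, we work in exact arithmetic and count stored numbers (words), as Ye et al. do. We do not analyze rounding errors. Charging $w$ bits per word changes $\Lambda$ by $\ln w$.

### 2.3 Matrix Sketching

We use two known facts. First, if $H$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then

$$\sqrt a-\sqrt b\le\mathbb E\sigma_{\min}(H)\le\mathbb E\sigma_{\max}(H)\le\sqrt a+\sqrt b. \tag{2.1}$$

Each of these singular values passes its outer bound by more than $t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

The second is a form of the stable-rank bound of Cohen et al. (2016). Their argument is recalled in Appendix B.

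**Lemma 1.** *Let $r\ge k$, $0<\delta<1$ and $\nu=\epsilon\|A-A_k\|_F^2/r$. Let $G\in\mathbb R^{d\times m}$ have $O(r/\epsilon)$-wise independent uniform entries $\pm d^{-1/2}$, where $d=\lceil C_0r/(\epsilon\delta^2)\rceil$ and $C_0$ is an absolute constant. With probability at least $0.99$, every unit vector $v$ satisfies*

$$\big|\,\|GAv\|^2-\|Av\|^2\big|\le\delta(\|Av\|^2+\nu). \tag{2.2}$$

## 3 Lower Bound for Randomized Single-Pass SVD

**Theorem 1.** *Let $m,n\ge k/\epsilon$. Suppose that an algorithm with $n\ell$ bits satisfies (1.1) with probability at least $0.1$ on every input. Then*

$$r\ge\Big(\frac14-o(1)\Big)k\Lambda,$$

*where $o(1)$ depends only on $\Lambda$ and tends to zero as $\Lambda\to\infty$.*

**Remark 1.** The hard stream is a subspace version of the halving adversary from prediction with experts. It has about $\Lambda^2$ blocks, each consisting of isotropic noise in a slightly smaller random subspace of the previous one. The last subspace receives energy from every block, so each of its directions has energy about $\Lambda^2$.

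The algorithm must decide what to remember about a block before it sees the later subspaces. What it remembers about blocks much more than $\Lambda$ apart is therefore nearly orthogonal. As a result, each unit of output rank recovers energy at most about $4\Lambda$.

## 4 A Nearly Optimal Single-Pass SVD

### 4.1 Algorithm Description

Put $\tilde A=GA$. The algorithm stores *items*. An item is a unit vector $v\in\mathbb R^n$ together with $Av$ and $\tilde Av$. The $t$-th column supplies the item $e_t$, and linear combinations of stored items can be formed without access to $A$.

A buffer first retains the large singular directions and releases a residual stream of squared spectral norm about $\mu$. Discarding this residual would lose about $k\mu$ relative to $A_k$. We recover that loss from about $k\Lambda/2$ residual directions, each of energy about $2\mu/\Lambda$. These directions come from the following inequality.

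**Lemma 2.** *Let $b_1,\dots,b_T\in\mathbb R^d$ satisfy $\|b_t\|^2<2$. There is an online rule, storing $O(d^2)$ numbers, that chooses $x_t\in\mathbb R^d$ on seeing $b_t$ and guarantees*

$$\Big\|I+\sum_tb_tx_t^T\Big\|_F^2\ \ge\ 2\sum_t\|x_t\|^2+e^{-2}\operatorname{tr}\exp\Big(\sum_tb_tb_t^T\Big). \tag{4.1}$$

A *tracker of scale $\theta$* receives orthonormal items $v_1,v_2,\dots$ and holds one item at a time. It draws $g\sim N(0,I_d)$, applies Lemma 2 to $b_t=\tilde Av_t/\sqrt\theta$, and maintains

$$w_t=\sum_{s\le t}(g^Tx_s)\,v_s$$

as a scalar multiple of its held item $u$. Initially $u=v_1$. When $v_t$ arrives, the tracker rotates the pair $(u,v_t)$ so that $w_t$ is a multiple of the first vector, and passes on the second. There is one exception. If $\|b_t\|^2\ge2$, it keeps $v_t$ permanently and passes on all other items.

In either case, the held item and the passed items form an orthonormal basis for the span of the received items. A *chain* consists of $p$ independent trackers, each receiving the items passed on by the previous one.

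Fix $0<\delta\le1/14$ and a sufficiently large absolute constant $C_1$. Let $L$ be the least number with $L\ge2/\delta$ and $L-\ln L\ge\Lambda+\ln(C_1/\delta^4)$. Set

$$h=\Big\lceil\frac{1+3\delta}{1-7\delta}\cdot\frac{kL}2\Big\rceil,\qquad r=k+h,\qquad p=\lceil\ell\rceil+2400\,r,$$

and take $d$ from Lemma 1. Since $r\le3kL$ and $p\ge\ell$, these choices give

$$pe^L\ge e^2d/\delta^2,\qquad L\le(1+\delta)\Lambda+O_\delta(1). \tag{4.2}$$

**Algorithm 1 (Single-pass SVD with logarithmic oversampling).**

1. Draw $G$. Start with an empty buffer and $C=0\in\mathbb R^{d\times d}$.
2. For $t=1,\dots,n$:
   - (a) Add $e_t$ to the buffer. Let $V$ be the frame of buffered items. Put $\tilde B=\tilde AV$ and $\mu_t=\lambda_{4p}(C+\tilde B\tilde B^T)$.
   - (b) Keep one chain of scale $\tau/L$ for each integer power $\tau$ of $1+\delta$ with $\delta\tau<\mu_t\le2\tau$. Create and delete chains as needed.
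   - (c) If the buffer has $4p$ items, choose a unit vector $z$. If $\mu_t=0$, take $z\in\ker\tilde B$. Otherwise take a bottom eigenvector of $\tilde B^T((1+\delta)\mu_tI-C)^{-1}\tilde B$.
   - (d) If $z$ was chosen, release $v=Vz$ and keep an orthonormal basis of its complement in the buffer. Add $\tilde Avv^T\tilde A^T$ to $C$, and send a copy of $v$ to every chain.
3. Let $\Pi$ be the orthogonal projector onto the span of all stored items. Return the SVD of $\hat A=(A\Pi)_r$.

### 4.2 Algorithm Analysis

**Theorem 2.** *For every $A$, Algorithm 1 satisfies (1.1) with probability at least $0.98$, with*

$$r\le\Big(\frac12+O(\delta)\Big)k\Lambda+O_\delta(k).$$

*It stores $O_\delta\big((m+n+d^2)(\ell+r)\big)$ words, where $d=O_\delta(r/\epsilon)$.*

**Remark 2.** Suppose that $n\ge m+d^2$, and write $r=\alpha k$. By Theorems 1 and 2, the memory per column behaves like $(k/\epsilon)e^{-c\alpha}$ until it reaches the size of the output. Asymptotically, the rate $c$ lies between $2$ and $4$.

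### 4.3 Comparison with Previous Work

The table omits additive $\mathrm{poly}(k/\epsilon)$ terms and treats $\delta$ as a constant.

| Method | Output rank | Order of storage |
|---|---|---|
| Tropp et al. (2017) | $O(k/\epsilon)$ | $mk/\epsilon+nk/\epsilon^2$ |
| Ye et al. (2019) | $O(k/\epsilon)$ | $(m+n)k/\epsilon$ |
| Boutsidis et al. (2016) | $k$ | $(m+n)k/\epsilon$ |
| Algorithm 1 with $\ell=k$ | $(\frac12+O(\delta))k\ln\frac1\epsilon+O(k)$ | $(m+n)k\log\frac1\epsilon$ |

The last row has the optimal order of storage among algorithms that hold their factors explicitly. Indeed, let $n\ge m\ge k/\epsilon$, let $\epsilon$ be small, and let a word have at most $\epsilon^{-1/2}$ bits. An algorithm with at most $nk\ln(1/\epsilon)$ words has $\Lambda\ge\frac13\ln(1/\epsilon)$. By Theorem 1, its right factor alone has $\Omega(nk\log(1/\epsilon))$ entries.

The earlier methods have other advantages. They allow arbitrary additive updates, and the method of Ye et al. runs in input-sparsity time. Algorithm 1 relies on the arrival of whole columns, and each tracker step solves a convex program over $d\times d$ matrices.

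## 5 Deterministic Single-Pass SVD

**Theorem 3.** *Let $k\le r\le k/\epsilon$.*

*(a) If $\epsilon\le1/16$, $m\ge k/\epsilon$ and $n\ge3r/\epsilon$, then every deterministic algorithm for (1.1) needs at least $nk^2/(5120\,\epsilon r)$ bits.*

*(b) There is a deterministic algorithm for (1.1) that stores $O(nk^2/(\epsilon r)+mk/\epsilon)$ words.*

**Remark 3.** The bounds match up to the word length when $m\le nk/r$. An explicit right factor adds $nr$ words, and the sum is smallest at $r\approx k/\sqrt\epsilon$. For long streams, the optimal storage per column is thus of order $k/\sqrt\epsilon$ without randomness, up to the word length, and $k\log(1/\epsilon)$ with it.

## 6 Conclusion

The factor $1/\epsilon$ in the rank and storage of the single-pass SVD of Ye et al. can be lowered to $\log(1/\epsilon)$, and no further. Deterministic algorithms can reach only $\epsilon^{-1/2}$. We have not determined the exact constant between $\frac14$ and $\frac12$. It also remains open whether the term $d^2$ in Theorem 2 and the term $mk/\epsilon$ in Theorem 3 can be removed.

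## Appendix A. Proof of Theorem 1

We begin with two lemmas that serve both lower bounds. Our hard matrices are real. The algorithm receives the matrix $A'$ obtained by clipping entries to $[-mn,mn]$ and rounding them to multiples of $(mn)^{-2}$. After rescaling, $A'$ is an admissible integer input. Define

$$\operatorname{gain}=\|A\|_F^2-\|A-\hat A\|_F^2=2\langle A,\hat A\rangle-\|\hat A\|_F^2.$$

**Lemma 3.** *Let $m,n\ge1/\epsilon\ge3$ and $1\le\|A\|_F^2\le mn$. If $\hat A$ satisfies (1.1) for $A'$, then $\operatorname{gain}\ge\|A_k\|_F^2-8\epsilon\|A\|_F^2$.*

*Proof.* No entry is clipped, so $\|A-A'\|_F\le(mn)^{-3/2}\le\epsilon/3$. The triangle inequality gives

$$\|A-\hat A\|_F\le(1+\epsilon)\|A-A_k\|_F+\epsilon\le\|A-A_k\|_F+2\epsilon\|A\|_F.$$

Squaring proves the claim. ∎

The next lemma is the standard entropy bound on conditional means.

**Lemma 4.** *Suppose that a random matrix $\Xi$ satisfies $\mathbb Ee^{\langle T,\Xi\rangle}\le e^{\sigma^2\|T\|_F^2/2}$ for all $T$. If $M$ takes at most $2^S$ values, then $\mathbb E\|\mathbb E[\Xi\mid M]\|_F^2\le2\sigma^2S$.*

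*Proof.* Let a value of $M$ have probability $\pi$ and conditional mean $Z$. Jensen's inequality gives $e^{\langle T,Z\rangle}\le e^{\sigma^2\|T\|_F^2/2}/\pi$. Taking $T=Z/\sigma^2$ yields $\|Z\|_F^2\le2\sigma^2\ln(1/\pi)$. Now average over $M$, whose entropy is at most $S\ln2$. ∎

In the rest of this appendix, "with high probability" means with probability $1-o(1)$ as $\Lambda\to\infty$, uniformly in the other parameters. Set

$$J=\lfloor\Lambda^2-\Lambda^{3/2}\rfloor,\quad N=\lfloor n/J\rfloor,\quad f=\lceil J^3\ell\rceil,\quad d_j=\lceil Jf\,e^{(J-j)/\Lambda}\rceil,\quad D=\sum_{j=1}^Jd_j.$$

Then $d_J\ge k$ and $D\le4J^5e^{-\sqrt\Lambda}\,k/\epsilon$. Hence

$$D=o(m),\qquad D=o(N),\qquad \epsilon D=o(k). \tag{A.1}$$

Let $U_1=I_{d_1}$ and $U_{j+1}=U_jO_j$, where the $O_j$ are independent uniformly random $d_j\times d_{j+1}$ frames.

**Lemma 5.** *For each $i$, let $F_i$ be a random $d_i\times f$ frame independent of $(O_i,\dots,O_{J-1})$. With high probability,*

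$$\|[U_1F_1,\dots,U_JF_J]\|_2^2\le(4+o(1))\Lambda.$$

*Proof.* For $i<j$, the matrix $U_i^TU_j=O_i\cdots O_{j-1}$ is a uniform frame independent of $F_i$. Thus $\|F_i^TU_i^TU_j\|_2$ is distributed as the norm of the first $d_j$ rows of $H(H^TH)^{-1/2}$, where $H$ is $d_i\times f$ standard Gaussian. By the tail bounds following (2.1), except with probability $2e^{-f/2}$,

$$\|F_i^TU_i^TU_j\|_2\le\frac{\sqrt{d_j}+2\sqrt f}{\sqrt{d_i}-2\sqrt f}=(1+o(1))\,e^{-(j-i)/(2\Lambda)}.$$

A union bound covers all pairs. The norm of the Gram matrix is at most the largest row sum of its block norms, which is at most $(1+o(1))(1+4\Lambda)$. ∎

**Proof of Theorem 1.** Let $\Gamma=[\Gamma_1,\dots,\Gamma_J]$ have independent $N(0,1/N)$ entries, with $\Gamma_j\in\mathbb R^{N\times d_j}$. The input is

$$A=[U_1\Gamma_1^T,\dots,U_J\Gamma_J^T],$$

padded with zeros to size $m\times n$. We may assume that the output always has rank at most $r$.

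*Required gain.* Let $U_*$ consist of $k$ columns of $U_J$. Every $U_j^TU_*$ is a frame. Therefore $N\|U_*^TA\|_F^2$ is chi-squared with $kJN$ degrees of freedom. Similarly, $N\|A\|_F^2$ is chi-squared with $DN$ degrees of freedom. With high probability, $\|A_k\|_F^2\ge(1-o(1))kJ$ and $\|A\|_F^2=(1+o(1))D$. On this event, Lemma 3 and (A.1) show that success requires

$$\operatorname{gain}\ge(1-o(1))\,k\Lambda^2. \tag{A.2}$$

*Conditioning on the memory.* Let $\omega$ denote the random bits and $M_j$ the state after block $j$, with $M_0$ the initial state. Let $\mathcal F$ be generated by $\omega$, all $U_j$ and all $M_j$. The output is $\mathcal F$-measurable.

Once $\omega$ and the frames are fixed, prescribing the states restricts each $\Gamma_j$ separately. The restriction is that block $j$ must lead from $M_{j-1}$ to $M_j$. It follows that the $\Gamma_j$ are conditionally independent given $\mathcal F$. It also follows that $Z_j=\mathbb E[\Gamma_j\mid\mathcal F]$ is a function of $(\omega,U_j,M_{j-1},M_j)$, so $Z_j$ is independent of $(O_j,\dots,O_{J-1})$.

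Apply Lemma 4 conditionally on $(\omega,U_j,M_{j-1})$. This gives $\mathbb E\|Z_j\|_F^2\le2n\ell/N\le4J\ell$. Let $F_j$ contain the top $f$ right singular vectors of $Z_j$. Then

$$\mathbb E\sum_j\|Z_j(I-F_jF_j^T)\|_2^2\le\frac{4J^2\ell}f=o(1).$$

Moreover, $\max_j\|Z_j\|_2\le\mathbb E[\|\Gamma\|_2\mid\mathcal F]$. By (2.1), its tail bounds and (A.1), we have $\mathbb E(\|\Gamma\|_2-1)_+=o(1)$. Thus $\max_j\|Z_j\|_2\le1+o(1)$ with high probability.

The conditional mean of the input can be written as

$$\bar A=\mathbb E[A\mid\mathcal F]=[U_jF_j]_j\cdot\operatorname{diag}(F_j^TZ_j^T)+[U_j(I-F_jF_j^T)Z_j^T]_j.$$

Lemma 5 and the two preceding estimates give $\|\bar A\|_2\le(2+o(1))\sqrt\Lambda$ with high probability.

*Available gain.* Put $E=\hat A/\|\hat A\|_F$, with $E=0$ if $\hat A=0$. Then $\operatorname{gain}\le\langle A,E\rangle^2$ and $|\langle\bar A,E\rangle|\le\sqrt r\,\|\bar A\|_2$. Let $E^{(j)}$ be the submatrix of $E$ in the position of block $j$. It has rank at most $r$. By conditional independence,

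$$\mathbb E\langle A-\bar A,E\rangle^2\le\sum_j\mathbb E\langle U_j\Gamma_j^T,E^{(j)}\rangle^2\le r\,\mathbb E\Big[\|\Gamma\|_2^2\sum_j\|E^{(j)}\|_F^2\Big]=O(r).$$

So $|\langle A-\bar A,E\rangle|\le\sqrt r\,\Lambda^{1/4}$ with high probability, and then $\operatorname{gain}\le(4+o(1))r\Lambda$. Since the algorithm succeeds with probability at least $0.1$, this bound and (A.2) hold together with positive probability. Comparing them proves the theorem. ∎

## Appendix B. Proof of Theorem 2

**Proof of Lemma 1.** Put $q=k+\lceil r/\epsilon\rceil$ and $\Delta=G^TG-I$. For a unit vector $y$ and $d\ge q$, the usual moment bound for sign matrices is $\mathbb E(y^T\Delta y)^{2q}\le(Cq/d)^q$. This moment depends only on $4q$-wise independence. A $\frac14$-net of size $9^{2q}$ then gives $\mathbb E\|W^T\Delta W\|_2^2=O(q/d)$ for every frame $W$ with at most $2q$ columns. By Markov's inequality, this settles the case $\nu=0$.

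If $\nu>0$, let $K=A(A^TA+\nu I)^{-1/2}$. Then $\|K\|_2\le1$ and $\|K\|_F^2\le q$. Divide its left singular vectors into consecutive groups $W_i$ of size $q$, and let $s_i$ be the largest singular value in group $i$. We have $\sum_is_i^2\le2$, so

$$\mathbb E\|K^T\Delta K\|_2^2\le\sum_{i,j}s_i^2s_j^2\,\mathbb E\|W_i^T\Delta W_j\|_2^2=O(q/d).$$

Hence $\|K^T\Delta K\|_2\le\delta$ with probability at least $0.99$, which is (2.2). ∎

Lemma 2 rests on the following statement. It resembles the concavity of $P\mapsto\operatorname{tr}\exp(H+\log P)$ proved by Lieb (1973), but it has a direct proof.

**Lemma 6.** *For symmetric $H$, the function $P\mapsto\operatorname{tr}\exp(H-2P^{-1})$ is concave on $\{P\succeq I\}$.*

*Proof.* Take a symmetric direction $\Delta$. Put $K=P^{-1}\Delta P^{-1}$ and $W=\exp(H-2P^{-1})$. At $s=0$, the first two derivatives of $-2(P+s\Delta)^{-1}$ are $2K$ and $-4KPK$. The second derivative of the trace is therefore

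$$4\int_0^1\operatorname{tr}(W^aKW^{1-a}K)\,da-4\operatorname{tr}(WKPK).$$

In an eigenbasis of $W$, the inequality $w_i^aw_j^{1-a}\le aw_i+(1-a)w_j$ bounds the integral by $\operatorname{tr}(WK^2)$. Since $P\succeq I$, this is at most $\operatorname{tr}(WKPK)$. ∎

**Proof of Lemma 2.** The rule stores $Y_t=I+\sum_{s\le t}b_sx_s^T$ and $\Sigma_t=\sum_{s\le t}b_sb_s^T$. Define

$$\Phi_t(P)=\operatorname{tr}(Y_t^TPY_t)-2\sum_{s\le t}\|x_s\|^2-\operatorname{tr}\exp(\Sigma_t-2P^{-1}).$$

We maintain that $Y_t$ is invertible and that $\Phi_t(P)\ge0$ for all $P\succeq I$. Both hold at $t=0$, and (4.1) is the statement $\Phi_T(I)\ge0$.

At step $t$, write $b=b_t$ and $Y=Y_{t-1}$. Let $\Phi(P,x)$ be the value of $\Phi_t(P)$ when $x_t=x$. By Lemma 6, it is convex in $P$ on $\{P\succeq I\}$. If $b^TPb<2$, it is a strictly concave quadratic in $x$, maximized at

$$x(P)=\frac{Y^TPb}{2-b^TPb}.$$

Consider the Riccati update

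$$P^+=P+\frac{Pbb^TP}{2-b^TPb},\qquad\text{for which}\qquad (P^+)^{-1}=P^{-1}-\tfrac12bb^T.$$

Since $\Sigma_t-2P^{-1}=\Sigma_{t-1}-2(P^+)^{-1}$, substituting $x(P)$ gives

$$\psi(P):=\max_x\Phi(P,x)=\Phi_{t-1}(P^+).$$

Thus $\psi$ is convex and nonnegative on $\mathcal D=\{P\succeq I:b^TPb<2\}$, a set that contains $I$. The matrix $Y$ is invertible and the exponential term is bounded. Therefore $\psi\to\infty$ when $\|P\|_2\to\infty$ or $b^TPb\to2$, and $\psi$ has a minimizer $P_t\in\mathcal D$. The rule chooses $x_t=x(P_t)$.

The smooth function $\psi-\Phi(\cdot,x_t)$ is nonnegative on the open set $\{P\succ0:b^TPb<2\}$ and vanishes at $P_t$. So the two functions have the same gradient at $P_t$. Near $P_t$, the set $\mathcal D$ coincides with $\{P\succeq I\}$. Hence $P_t$ satisfies the first-order condition for minimizing the convex function $\Phi(\cdot,x_t)$ over $\{P\succeq I\}$. It follows that $\Phi_t(P)\ge\psi(P_t)\ge0$ on that set.

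Finally, $\det Y_t=2\det Y/(2-b^TP_tb)\ne0$. ∎

**Lemma 7.** *Suppose that a tracker of scale $\theta$ receives a fixed sequence of items with $\lambda_p(\sum_tb_tb_t^T)\ge L$. With probability at least $1/60$, its final item satisfies $\|\tilde Au\|^2\ge2(1-\delta)^2\theta$.*

*Proof.* The claim is immediate if some $\|b_t\|^2\ge2$. Otherwise, let $Y=I+\sum_tb_tx_t^T$. By (4.1) and (4.2), $\|Y\|_F\ge\sqrt d/\delta$. Hence $\|Y-I\|_F\ge(1-\delta)\|Y\|_F$. Using (4.1) again, the quadratic form

$$Q(g)=\|(Y-I)g\|^2-2(1-\delta)^2\sum_t(g^Tx_t)^2=\frac{\|\tilde Aw_T\|^2}\theta-2(1-\delta)^2\|w_T\|^2$$

has positive mean. It suffices to show that $\Pr(Q>0)\ge1/60$.

Let $\zeta=Q-\mathbb EQ$ have variance $\sigma^2$, which we may assume is positive. Diagonalizing $Q$ gives $\mathbb E\zeta^4\le15\sigma^4$, so Hölder's inequality gives $\mathbb E|\zeta|\ge\sigma/\sqrt{15}$. On the other hand, $\mathbb E|\zeta|=2\mathbb E\zeta_+\le2\sigma\Pr(\zeta>0)^{1/2}$. Thus $\Pr(\zeta>0)\ge1/60$. ∎

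The buffer is a variant of the Schur method of van der Veen (1996), with a threshold that changes over time.

**Lemma 8.** *The sequence $\mu_t$ is nondecreasing. After step $t$, either $\mu_t=0$ and $C=0$, or $C\prec(1+\delta)\mu_tI$.*

*Proof.* The buffered and released items form an orthonormal basis of $\operatorname{span}(e_1,\dots,e_t)$. So $C+\tilde B\tilde B^T=\sum_{s\le t}\tilde Ae_se_s^T\tilde A^T$, which proves monotonicity.

Suppose that the buffer is full. If $\mu_t=0$, then $\tilde B$ has a null vector and $C$ remains zero. Otherwise, $K=(1+\delta)\mu_tI-C$ is positive definite by induction. The matrix $K-\tilde B\tilde B^T$ has fewer than $4p$ nonpositive eigenvalues. By Sylvester's law of inertia, $K^{-1/2}\tilde B$ has fewer than $4p$ singular values that are at least one. It has $4p$ columns, so $\|K^{-1/2}\tilde Bz\|<1$. This means $\tilde Bzz^T\tilde B^T\prec K$. ∎

**Proof of Theorem 2.** Fix $G$ satisfying (2.2), and put $\mu=\mu_n$. Let $V$ be the final buffer and $V'$ the frame of all released items. With $B=AV$ and $R=AV'$, we have $AA^T=BB^T+RR^T$. Lemma 8 and (2.2) give $\|R\|_2^2\le(1+3\delta)\mu+\nu$. Hence the span of $V$ contains a frame $V_0$ with $k$ columns such that

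$$\|AV_0\|_F^2=\|B_k\|_F^2\ge\|A_k\|_F^2-k(1+3\delta)\mu-k\nu. \tag{B.1}$$

If $\mu=0$, this already gives (B.3) below. Assume that $\mu>0$. We claim that, with probability at least $0.99$, the stored span contains $h$ orthonormal vectors $u$, all orthogonal to $V_0$, with

$$\|\tilde Au\|^2\ge2(1-6\delta)\mu/L. \tag{B.2}$$

*Case 1: $\lambda_{2p}(\tilde B\tilde B^T)\ge\delta\mu$.* Since $\delta\ge2/L$, inequality (B.2) holds for all unit vectors in a $2p$-dimensional subspace of the buffer. The part of this subspace orthogonal to $V_0$ has dimension at least $2p-k\ge h$.

*Case 2: $\lambda_{2p}(\tilde B\tilde B^T)<\delta\mu$.* Weyl's inequality gives $\lambda_{2p}(C)\ge(1-\delta)\mu$. Choose a power $\tau$ of $1+\delta$ with $(1-4\delta)\mu\le\tau\le(1-3\delta)\mu$. Its chain is present at the end. It missed only the items released while $\mu_t\le\delta\tau$, and by Lemma 8 these contribute at most $2\delta\mu I$ to $C$. So the sum of $\tilde Avv^T\tilde A^T$ over the items it received has at least $2p$ eigenvalues that are at least $\tau$.

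Each tracker subtracts a rank-one matrix from this sum. Thus the input of every tracker in the chain still has $p$ such eigenvalues, and Lemma 7 applies with $\theta=\tau/L$. Conditionally on the earlier trackers, each tracker satisfies (B.2) with probability at least $1/60$. By the Chernoff bound, at least $p/120\ge h$ of them do so, except with probability $e^{-p/480}<0.01$. Their items are orthonormal and orthogonal to the buffer. This proves the claim.

By (2.2), each of these $h$ vectors has $\|Au\|^2\ge2(1-7\delta)\mu/L-\nu$. Adding their contributions to (B.1) and using the definition of $h$, we obtain

$$\|(A\Pi)_r\|_F^2\ge\|A_k\|_F^2-r\nu=\|A_k\|_F^2-\epsilon\|A-A_k\|_F^2. \tag{B.3}$$

Since $\|A-\hat A\|_F^2=\|A\|_F^2-\|(A\Pi)_r\|_F^2$, this implies (1.1). The bound on $r$ follows from (4.2).

It remains to count the storage. At most $O(\delta^{-1}\log\delta^{-1})$ chains are present at a time. So there are $O_\delta(p)$ items of $O(m+n+d)$ words each, and $O_\delta(p)$ trackers with $O(d^2)$ further words each. The matrix $C$ takes $d^2$ words, and $G$ is generated from a polynomial hash function with $O(d)$ coefficients. ∎

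## Appendix C. Proof of Theorem 3

**Proof of (a).** Let the algorithm use $S$ bits. Set

$$d=\lfloor k/(16\epsilon)\rfloor,\qquad J=\lceil4r/k\rceil,\qquad N=\lfloor n/J\rfloor.$$

The hypotheses give $d\ge\max\{k,k/(32\epsilon)\}$ and $N\ge nk/(10r)\ge4d$.

Let $H_1,\dots,H_J$ be independent uniformly random $d\times N$ matrices with orthonormal rows. We define the blocks $A^{(j)}$ recursively. Let $M_j$ be the state after block $j$, and put

$$Z_j=\mathbb E\big[\,[A^{(1)},\dots,A^{(j)}]\ \big|\ M_j\big],\qquad A^{(j+1)}=(I-Z_jZ_j^T)^{1/2}H_{j+1},$$

with $Z_0$ empty. Each new block thus avoids the directions that the algorithm remembers. The input $A$ is the concatenation of the blocks, padded with zeros.

*The conditional means are contractions.* Suppose that $\|Z_j\|_2\le1$. Then $A^{(j+1)}$ is well defined, and $[Z_j,A^{(j+1)}]$ has orthonormal rows. The state $M_{j+1}$ is a function of $(M_j,H_{j+1})$, and $H_{j+1}$ is independent of the past. The tower property gives

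$$Z_{j+1}=\mathbb E\big[\,[Z_j,A^{(j+1)}]\ \big|\ M_{j+1}\big].$$

Hence $\|Z_{j+1}\|_2\le1$.

*The input has large energy.* A $d\times N$ matrix $\Gamma$ with independent $N(0,1/N)$ entries factors as $(\Gamma\Gamma^T)^{1/2}H$. The two factors are independent, and $H$ is distributed as $H_j$. By rotation invariance and (2.1), $\mathbb E[\Gamma\mid H]=\kappa H$ for some $\kappa\ge1-\sqrt{d/N}\ge\frac12$. Jensen's inequality gives $\mathbb Ee^{\langle T,H\rangle}\le e^{2\|T\|_F^2/N}$.

Given the past, each block is a fixed contraction times $H_j$. Conditioning block by block shows that every prefix of the input satisfies Lemma 4 with $\sigma^2=4/N$. Therefore $\mathbb E\|Z_j\|_F^2\le8S/N$, and

$$\mathbb E\|A\|_F^2=\sum_{j=0}^{J-1}\big(d-\mathbb E\|Z_j\|_F^2\big)\ge J\Big(d-\frac{8S}N\Big).$$

*Comparison.* We always have $d\le\|A\|_F^2\le Jd\le n$ and $\operatorname{rank}(A)\le d$. The algorithm is correct on every input, so Lemma 3 gives

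$$\operatorname{gain}\ge\Big(\frac kd-8\epsilon\Big)\|A\|_F^2\ge\frac k{2d}\|A\|_F^2.$$

On the other hand, $\hat A$ is a function of $M_J$ and has rank at most $r$. Padding $Z_J$ with zeros,

$$\mathbb E\operatorname{gain}=\mathbb E\big[2\langle Z_J,\hat A\rangle-\|\hat A\|_F^2\big]\le\mathbb E\big[2\sqrt r\,\|\hat A\|_F-\|\hat A\|_F^2\big]\le r.$$

Together these give $r\ge\frac{kJ}2\big(1-\frac{8S}{Nd}\big)$. Since $kJ\ge4r$, we conclude that $S\ge Nd/16\ge nk^2/(5120\,\epsilon r)$. ∎

**Proof of (b).** Split the stream into $J=\lfloor r/k\rfloor$ blocks of at most $\lceil n/J\rceil$ columns. On each block $X$, run Frequent Directions with $q=k+\lceil k/\epsilon\rceil$ columns. By Ghashami et al. (2016, Theorem 1.1), its sketch $B$ satisfies

$$0\preceq XX^T-BB^T\preceq\frac{\|X-X_k\|_F^2}{q-k}\,I.$$

Each update of Frequent Directions appends a column and multiplies on the right by a contraction. Applying the same updates to the standard basis vectors maintains a matrix $V$ with $B=XV$ and $\|V\|_2\le1$.

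At the end of the block, keep only the rank-$k$ factors of $\hat X=B_kV^T$. We have $\langle X,\hat X\rangle=\|B_k\|_F^2\ge\|\hat X\|_F^2$, so

$$\|X-\hat X\|_F^2\le\|X\|_F^2-\|B_k\|_F^2\le(1+\epsilon)\|X-X_k\|_F^2.$$

The restriction of $A_k$ to a block has rank at most $k$. Hence the quantities $\|X-X_k\|_F^2$ sum to at most $\|A-A_k\|_F^2$. The concatenation of the matrices $\hat X$ has rank at most $kJ\le r$ and satisfies (1.1).

The current block uses $O((m+\lceil n/J\rceil)q)$ words, and the finished blocks use $O(mr+nk)$ words. Since $r\le k/\epsilon$, the total is $O(nk^2/(\epsilon r)+mk/\epsilon)$. ∎
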